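# Sequential $T$-optimal designs for discrimination between two polynomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $T$-optimal design for discriminating between polynomials of degree $n-2$ and $n$ depends on the ratio of the two highest coefficients. If this ratio is not zero, the design has only $n$ support points and cannot estimate it. We ask whether the sequential procedure of Atkinson and Fedorov (1975a), which relies on least squares estimates, can nevertheless find this design. For normal errors on the interval $[-1,1]$ we prove that it does whenever $n\ge3$. For every parameter value and every nonsingular initial design, the estimates are strongly consistent, and if the smaller model is false, the $T$-efficiency converges to one almost surely. No forced exploration is needed. In contrast, the procedure fails with positive probability for a constant against a quadratic model. It also fails for every degree on every finite design space, apart from at most four values of the ratio.

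## 1. Introduction

The choice of experimental conditions for deciding between two regression models has been studied by Hunter and Reiner (1965), Fedorov and Malyutov (1972), Atkinson and Fedorov (1975a) and Dette and Titoff (2009), among others. The $T$-optimality criterion of Atkinson and Fedorov requires the parameters of the true model. These authors therefore also recommended a sequential procedure: fit both models, and take the next observation where the two fits differ most.

For polynomials of degree $n-2$ and $n$, Dette, Melas and Shpilev (2012) described the $T$-optimal designs in terms of the ratio $b$ of the coefficients of $x^{n-1}$ and $x^n$. Their solution reveals a difficulty for the sequential procedure. The design depends on $b$, but for $b\neq0$ it has $n$ support points, while the larger model has $n+1$ parameters. Thus a wrong estimate of $b$ leads to a design which may never correct it.

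Table 1 shows that this danger is real. It refers to a constant against a quadratic model, an example already considered by Atkinson and Fedorov.

**Table 1.** *Efficiencies which, with positive probability, the sequential procedure does not exceed in the limit ($n=2$, Theorem 4.1).*

| $b$ | 0.1 | 0.25 | 0.5 | 1.0 | 1.5 |
|---|---|---|---|---|---|
| Bound | 0.033 | 0.156 | 0.410 | 0.790 | 0.960 |

The available convergence theory does not cover this situation. The classical justification of the procedure presupposes a nonsingular limiting design. Wiens (2009) and Hu and Wiens (2017) studied sequential methods for robust discrimination criteria, and Dette, Melas and Shpilev (2013) avoided the dependence on $b$ by Bayesian and maximin designs. For adaptive $D$-optimal designs, consistency was proved by Pronzato (2010) and Freise, Gaffke and Schwabe (2019). It rests on the fact that those algorithms spread their mass over as many points as there are parameters. Lai and Wei (1982) showed that adaptive least squares estimates are consistent if the smallest eigenvalue of the information matrix grows faster than the logarithm of the largest, and that mere divergence is not sufficient. Incomplete learning by plug-in rules is known in control [Lai and Robbins (1982), Pronzato (2008)] and in bandit problems [Slivkins, Xu and Zuo (2025)].

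This paper has two aims. In Section 3 we prove that, in spite of the singular limit, the unmodified procedure is asymptotically $T$-optimal on $[-1,1]$ for all $n\geq3$ and all parameter values. The reason is that observations are allocated one at a time, and the resulting rounding errors keep the interior design points from settling too quickly. The last step of the proof uses the irrationality of the explicit weights of Dette, Melas and Shpilev (2012). In Section 4 we show that the result is lost for $n=2$, and for all $n$ if the interval is replaced by a grid. We are not aware of an earlier convergence proof for this procedure with a singular limiting design.

## 2. The sequential procedure revisited

Let $n\ge2$ and let $\Pi_k$ denote the polynomials of degree at most $k$. We observe
$$y_i=\eta(x_i)+\varepsilon_i,\qquad \eta(x)=\sum_{j=0}^n\theta_jx^j,$$
at points of a compact set $\mathcal X\subset[-1,1]$. The errors are independent and normal with mean zero and, without loss of generality, variance one. Put $a=\theta_n$, $\beta=\theta_{n-1}$, $\vartheta=(a,\beta)^T$ and $b=\beta/a$. With $\|\cdot\|$ the sup-norm on $\mathcal X$, define
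$$T(\xi,\vartheta)=\min_{p\in\Pi_{n-2}}\int(ax^n+\beta x^{n-1}-p)^2d\xi,\qquad E(\vartheta)=\min_{p\in\Pi_{n-2}}\|ax^n+\beta x^{n-1}-p\|.$$
Then $\max_\xi T(\xi,\vartheta)=E(\vartheta)^2$ [Dette and Titoff (2009)], and the efficiency of a design is $\operatorname{eff}(\xi)=T(\xi,\vartheta)/E(\vartheta)^2$.

The procedure starts from fixed points $x_1,\dots,x_{N_0}$, at least $n+1$ of which are distinct. For $N\ge N_0$ let $\psi_N$ be the least squares fit in $\Pi_n$ minus the least squares fit in $\Pi_{n-2}$, and take
$$x_{N+1}=\text{the smallest maximizer of }|\psi_N|\text{ on }\mathcal X. \tag{2.1}$$
We write $\hat\theta_N$ and $\hat\vartheta_N$ for the estimates in the larger model, $\mu_N=\sum_{i\le N}\delta_{x_i}$ and $\xi_N=\mu_N/N$.

Let $P_N$ and $Q_N$ be the monic orthogonal polynomials of $\mu_N$ of degree $n$ and $n-1$, with squared norms $S_N$ and $H_N$. Let $\sigma_N$ be the sum of the zeros of $P_N$, and let $K_N$ be the reproducing kernel of $\Pi_{n-2}$ in $L^2(\mu_N)$. Then
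$$\psi_N=A_NP_N+B_NQ_N,$$
where $A_N$ estimates $a$ and $B_N$ estimates $\beta_N=\beta+a\sigma_N$. In particular, $S_N$ is the information on $a$. With $x=x_{N+1}$ put
$$u_N=\frac{P_N(x)}{\sqrt{1+K_N(x,x)}},\qquad q_N=\frac{Q_N(x)}{\sqrt{1+K_N(x,x)}},$$
$$\alpha_N=\frac{H_Nu_N}{H_{N+1}S_{N+1}},\qquad d_N=(A_N-a)u_N+(B_N-\beta_N)q_N .$$
The sequences $u_N$ and $q_N$ are bounded. Throughout, $\Delta X_N=X_{N+1}-X_N$, the letters $c,C$ denote positive constants, and $\lesssim$ means inequality up to a constant. Order symbols for polynomials refer to their coefficients.

**Lemma 2.1.** *There are a filtration $(\mathcal G_N)$ and standard normal variables $e_{N+1}$, measurable for $\mathcal G_{N+1}$ and independent of $\mathcal G_N$, such that $A_N,B_N,x_1,\dots,x_{N+1}$ are $\mathcal G_N$-measurable and the following statements hold almost surely.*

(a) *We have $\Delta H_N=q_N^2$, $\Delta S_N=u_N^2H_N/H_{N+1}\asymp u_N^2$ and*
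$$\Delta A_N=\alpha_N(e_{N+1}-d_N),\qquad \Delta B_N=\frac{q_N}{H_{N+1}}(e_{N+1}-d_N+A_Nu_N), \tag{2.2}$$
$$\Delta\{S_N(A_N-a)\}=\frac{H_N}{H_{N+1}}u_N\{e_{N+1}-q_N(B_N-\beta_N)\}, \tag{2.3}$$
$$\Delta Q_N=-\frac{Q_N(x)K_N(\cdot,x)}{1+K_N(x,x)},\qquad x=x_{N+1}. \tag{2.4}$$

(b) *We have $H_N\asymp N$, $K_N=O(1/N)$, $\Delta P_N=O(|u_N|/N)$, and $\|p\|^2\lesssim\int p^2d\xi_N$ for all $p\in\Pi_{n-1}$.*

(c) *We have $B_N\ne0$, $B_N-\beta_N=O(\sqrt{\log N/N})$ and $A_N=O(\log N)$.*

(d) *For every $\vartheta'\in\mathbb R^2$,*
$$T(\xi_N,\vartheta')\ge E(\vartheta')^2-\frac{C(\vartheta')}N\Big(\log N+\sum_{N_0\le i<N}|\hat\vartheta_i-\vartheta'|\Big).$$

*The constants in* (a), (b) *and* (d) *are nonrandom.*

The proofs of the lemmas are deferred to the Appendix. We also use two standard martingale facts for adapted coefficients $f_i$. First, $\sum f_ie_{i+1}$ converges almost surely where $\sum f_i^2<\infty$, and its partial sums are $o(\sum f_i^2)$ elsewhere. Second, if $\zeta_i=e_i$ or $\zeta_i=|e_i|-\mathbb E|e_i|$, then
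$$\mathbb P\Big(\exists m:\ \Big|\sum_{i\le m}f_i\zeta_{i+1}\Big|>t\sqrt V,\ \sum_{i\le m}f_i^2\le V\Big)\le2e^{-t^2/2}. \tag{2.5}$$

## 3. Sequential designs for degree $n\ge3$

In this section $\mathcal X=[-1,1]$ and $n\ge3$.

**Theorem 3.1.** *For every $\theta\in\mathbb R^{n+1}$ the procedure (2.1) satisfies $\hat\theta_N\to\theta$ almost surely. If $\vartheta\neq0$, then $\operatorname{eff}(\xi_N)\to1$ almost surely, and every weak limit point of $(\xi_N)$ is $T$-optimal.*

Hence $\xi_N$ converges to the unique $T$-optimal design if $\beta\ne0$. If $\beta=0$ and $a\neq0$, it approaches the one-parameter family in Theorem 3.1 of Dette, Melas and Shpilev (2012). The theorem follows from two propositions.

**Proposition 3.1.** *Almost surely, $\sum_{i<N}|u_i|\sqrt{\log i/i}=O(1)+o(S_N)$.*

**Proposition 3.2.** *Almost surely, $S_N\to\infty$.*

*Proof of Theorem 3.1.* By (2.3), Lemma 2.1(c) and Proposition 3.1,
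$$S_N(A_N-a)=O(1)+o(S_N).$$
So $A_N\to a$ by Proposition 3.2. The larger fit differs from $\eta$ by
$$(A_N-a)P_N+(B_N-\beta_N)Q_N+\sum_{i\le N}K_N(\cdot,x_i)\varepsilon_i .$$
The last term tends to zero because $K_N=O(1/N)$ and $\sum_{i\le N}x_i^k\varepsilon_i=o(N)$. This proves consistency. The other assertions follow from Lemma 2.1(d) and the upper semicontinuity of $T(\cdot,\vartheta)$. $\square$

To prove the propositions we compare $\xi_N$ with an $n$-point design. For $z=(z_1<\dots<z_n)$ let $P_z(t)=\prod_j(t-z_j)$ and $s_j=(-1)^{n-j}$, and define
$$h(z)=\Big(\sum_j\frac1{|P_z'(z_j)|}\Big)^{-1},\qquad w_j(z)=\frac{h(z)}{|P_z'(z_j)|}.$$
Let $Q_z\in\Pi_{n-1}$ be the polynomial with $Q_z(z_j)=s_jh(z)$. It is monic and is orthogonal to $\Pi_{n-2}$ for the weights $w_j(z)$. Put $g_j(z)=-Q_z'(z_j)/P_z'(z_j)$. All these quantities are Lipschitz in $z$ as long as the points stay separated.

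Let $z(N)$ be the vector of zeros of $P_N$, called *nodes*, and let $\lambda_j(N)$ be the weights of the Gauss quadrature formula for $\mu_N$. We say that node $j=j(N)$ is *visited* at time $N$ if it is the node nearest to $x_{N+1}$. The nodes $2,\dots,n-1$ are called *inner* nodes, and a visit to one of them has $|x_{N+1}|<1$. Finally, set
$$\tau_j(N)=\frac{\lambda_j(N)}{w_j(z(N))},\qquad D_N=\max_j|\tau_j(N)-N|,\qquad r_N=1-\frac{|\psi_N(z_{j(N)}(N))|}{\|\psi_N\|}.$$

**Lemma 3.1.** *The following statements hold with nonrandom constants.*

(a) *The nodes are uniformly separated, $\lambda_j(N)\asymp N$, and $1-|z_j(N)|\ge c/N$. Moreover, $|u_N|\asymp|x_{N+1}-z_{j(N)}(N)|$.*

(b) *We have $\Delta z(N)=O(|u_N|/N)$ and $\Delta\lambda_j(N)=1\{j(N)=j\}+O(|u_N|)$.*

(c) *We have $Q_N=Q_{z(N)}+O(D_N/N)$. At a visit to an inner node $j$,*
$$|A_N-g_j(z(N))B_N|\lesssim(|A_N|+|B_N|)(|u_N|+D_N/N). \tag{3.1}$$

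(d) *We have $r_N\lesssim|u_N|$, and $r_N\lesssim u_N^2$ if $|x_{N+1}|<1$. There is a sequence $\Phi_N\asymp D_N^2$ with*
$$\Delta\Phi_N\le-cD_N+C(1+Nr_N+D_N|u_N|). \tag{3.2}$$
*In particular, $D_N\lesssim N^{3/4}S_N^{1/4}$.*

### Proof of Proposition 3.1

Let $M=2^k$ and $I_k=\{i\in[M,2M):S_i\le k^6\}$. By the Cauchy–Schwarz inequality, the indices $i<N$ in $[M,2M)\setminus I_k$ contribute $O(k^{-5/2}S_{\min(N,2M)})$. The sum of these bounds over $k$ is $O(1)+o(S_N)$ by dominated convergence.

Write $X\lessapprox Y$ if, almost surely, $X\le k^CY$ for all large $k$. It suffices to prove
$$\sum_{I_k}|u_i|\lessapprox M^{39/80}. \tag{3.3}$$
We use (2.5) with $t=k$. By the Borel–Cantelli lemma, it may be applied to $M$ sums for each $k$. Lemmas 2.1 and 3.1 give, on $I_k$,
$$\sum u_i^2,\ |A_i|,\ |e_{i+1}|\lessapprox1,\qquad |\alpha_i|\lesssim|u_i|\lessapprox|\alpha_i|,\qquad |d_i|\lessapprox|u_i|+M^{-1/2},$$
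$$\sum|\alpha_id_i|\lessapprox1,\qquad |z(i)-z(M)|+|B_i-B_M|\lessapprox M^{-1/2},\qquad D_i\lessapprox M^{3/4}.$$

Cut $I_k$ into windows of length $\lceil M^{7/8}\rceil$, the last of which may be incomplete. By Lemma 3.1(b) and the bound on $D_i$, a complete window contains at least $cM^{7/8}$ visits to node 2. One of them has $|u_i|\lessapprox M^{-7/16}$. At this time (3.1) gives
$$|A_i-\bar A|\lessapprox M^{-1/4},\qquad\text{where }\bar A=g_2(z(M))B_M.$$

Call a window *light* if it is complete and $\sum u_i^2\le M^{-1/16}$ on it. The other windows have total length $\lessapprox M^{15/16}$, so they contribute $\lessapprox M^{15/32}$ to $\sum|\Delta A_i|$. On a light window, (2.2) and (2.5) show that the oscillation of $A_i$ is $\lessapprox M^{-1/32}$. Hence, for large $k$, both $A_i$ and $A_{i+1}$ are within $\delta=M^{-1/40}$ of $\bar A$ there.

Let $F$ be the convex function with $F(\bar A)=0$ and $F'(t)=\max\{-\delta,\min(t-\bar A,\delta)\}$. By convexity, (2.2) and (2.5),
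$$\frac12\sum_{\rm light}(\Delta A_i)^2\le\sum_{I_k}\{F(A_{i+1})-F(A_i)-F'(A_i)\Delta A_i\}\lessapprox\delta .$$
Consequently $\sum_{I_k}|\Delta A_i|\lessapprox(M\delta)^{1/2}=M^{39/80}$. Finally, (2.5) with $\zeta_i=|e_i|-\mathbb E|e_i|$ yields
$$\sum_{I_k}|\alpha_i|\lessapprox1+\sum_{I_k}|\alpha_ie_{i+1}|\lessapprox1+\sum_{I_k}|\Delta A_i|,$$
which proves (3.3). $\square$

### Proof of Proposition 3.2

Assume that $\Omega_0=\{S_\infty<\infty\}$ has positive probability, where $S_\infty=\lim S_N$. We work on this event, and constants may now depend on the sample path.

We have $\sum u_N^2<\infty$ and, by Proposition 3.1, $\sum|u_N|\sqrt{\log N/N}<\infty$. By (2.3) and Lemma 3.1, the sequences $A_N$ and $B_N$ converge, $D_N=o(N)$, and
$$z(N)=z+o(N^{-1/2})$$
for some limit $z$. Write $h=h(z)$ and $w=w(z)$. Then $P_N\to P_z$, $Q_N\to Q_z$, $q_N=s_{j(N)}h+o(1)$ and $H_N/N\to h^2$.

Put $\gamma_N=A_N/B_N$ and $\Psi_N=\gamma_NP_N+Q_N$. Since $E$ is a norm,
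$$|A_N|+|B_N|\lesssim\|\psi_N\|\lesssim|A_Nu_N|+|B_N|.$$
Hence $\gamma_N$ is bounded and $\|\Psi_N\|\to h$. Every limit point of $\Psi_N$ therefore has an extremum at the interior point $z_2$. It follows that $\gamma_N\to\gamma=g_2(z)$ and $\Psi_N\to\Psi=\gamma P_z+Q_z$, with
$$\Psi(z_j)=s_jh=s_j\|\Psi\|.$$
Note that $g_j(z)=\gamma$ whenever $\Psi'(z_j)=0$, and in particular for all inner nodes. If $\Psi'(z_n)\neq0$, then $z_n=1$ and all late visits to node $n$ take place at the point $1$. The same holds for node 1 and the point $-1$.

**Step 1: the allocation is balanced.** We show that
$$\sum_{N\le M}D_N=O(M). \tag{3.4}$$
By (3.2) it suffices to prove $Nr_N\le C(1+Nu_N^2)+o(D_N)$. This is clear if $|x_{N+1}|<1$. By symmetry it remains to consider $x_{N+1}=1$, which we may assume to occur infinitely often, so that $z_n=1$.

Suppose first that $\Psi'(1)\ne0$. Let $\ell_n$ be the Lagrange polynomial of the last node at time $N$, and apply the quadrature formulas at times $N$ and $N+1$ to $(1-t)\ell_n(t)^2$. This function vanishes at $x_{N+1}$ at late visits to node $n$, and is $O(u_N^2)$ there at visits to other nodes. Thus $m_N=\lambda_n(N)(1-z_n(N))$ satisfies
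$$m_{N+1}(1-C|u_N|/N)\le m_N+Cu_N^2 .$$
So $m_N$ is bounded, and $r_N\lesssim|u_N|\lesssim1/N$ when $x_{N+1}=1$.

Suppose next that $\Psi'(1)=0$. Then $|u_N|\asymp1-z_n(N)=o(N^{-1/2})$, and $g_n(z)=g_2(z)$. By Lemma 3.1(c),
$$|\Psi_N'(z_n(N))|\lesssim|\Psi_N'(z_2(N))|+D_N/N+N^{-1/2}.$$
Since $z_2(N)$ stays away from $\pm1$ and $\Psi_N''$ is bounded,
$$\Psi_N'(z_2(N))^2\lesssim\|\Psi_N\|-|\Psi_N(z_2(N))|\lesssim r_N+D_N/N.$$
We insert these bounds in $r_N\lesssim|u_N\Psi_N'(z_n(N))|+u_N^2$ and obtain $Nr_N\le o(1)(1+\sqrt{Nr_N+D_N})$. Hence $Nr_N=o(1+D_N)$, and (3.4) follows.

**Step 2: the noise vanishes at inner nodes.** Put $v_N=\alpha_N-\gamma_Nq_N/H_{N+1}$. We show that
$$\frac1M\sum_{N\le M}N|v_N|\,1\{2\le j(N)\le n-1\}\to0. \tag{3.5}$$
Fix an inner node $j$, and define
$$X_N=A_N-g_j(z(N))B_N,\qquad \tilde v_N=\alpha_N-g_j(z(N))q_N/H_{N+1}=v_N+o(1/N).$$
By (2.2) and the summability properties above, $\sum\tilde v_N^2<\infty$ and $\sum|\Delta X_N-\tilde v_Ne_{N+1}|<\infty$.

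As in Tanaka's formula, consider the nonnegative variables
$$l_N=|X_N+\tilde v_Ne_{N+1}|-|X_N|-\operatorname{sgn}(X_N)\tilde v_Ne_{N+1},$$
where $\operatorname{sgn}(0)=1$. Their sum is finite, because $X_N$ and $\sum\operatorname{sgn}(X_N)\tilde v_Ne_{N+1}$ converge. For fixed $\Lambda>0$, if $|X_N|\le\Lambda|\tilde v_N|$, then $l_N\ge|\tilde v_N|$ with conditional probability at least $\mathbb P(e_{N+1}>\Lambda+1)$. Bounded nonnegative adapted variables are almost surely summable exactly where their conditional means are summable. Therefore
$$\sum_N|\tilde v_N|\,1\{|X_N|\le\Lambda|\tilde v_N|\}<\infty .$$
At a visit to $j$, (3.1) gives $|X_N|\lesssim|\tilde v_N|+(1+D_N)/N$. So, for large $\Lambda$, at these visits
$$|\tilde v_N|\le|\tilde v_N|\,1\{|X_N|\le\Lambda|\tilde v_N|\}+\frac{C(1+D_N)}{\Lambda N}.$$
Kronecker's lemma and (3.4), followed by $\Lambda\to\infty$, prove (3.5).

**Step 3: the noise vanishes at all nodes.** Now let $N$ be uniform on $\{M+1,\dots,2M\}$ and independent of the experiment. We consider times $m=N+i$ with $0\le i\le L$ and $L$ fixed. The symbols $o_P$ and $O_P$ refer to $M\to\infty$, conditionally on $\Omega_0$.

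Let $\nu(i)\in\mathbb Z^n$ count the visits to the nodes at times $N,\dots,N+i-1$. By Lemma 3.1(b), $\nu(i)=iw+O(D_N+D_{N+i})+o(1)$. Thus (3.4) gives
$$\nu(i)/i\to w\quad\text{in probability, as first }M\to\infty\text{ and then }i\to\infty. \tag{3.6}$$

The kernels $NK_N$ converge to the reproducing kernel $K$ of $\Pi_{n-2}$ for the design with weights $w$ on $z$. It satisfies $K(z_j,z_k)=\delta_{jk}/w_k-s_js_k$. For $\nu\in\mathbb R^n$ define $R_\nu=h\sum_k\nu_ks_kK(\cdot,z_k)\in\Pi_{n-2}$, so that
$$R_\nu(z_j)=hs_j\Big(\frac{\nu_j}{w_j}-\sum_k\nu_k\Big). \tag{3.7}$$
By (2.4) and Lemma 2.1(b),
$$\Psi_m=\gamma_mP_N+Q_N-R_{\nu(i)}/N+o(1/N). \tag{3.8}$$

If an inner node $j$ is visited at time $m$, then $v_m=o_P(1/N)$ by (3.5). Solving for $u_m$ gives
$$x_{m+1}-z_j(N)=\kappa_j/N+o_P(1/N),\qquad \kappa_j=\frac{\gamma s_jS_\infty}{hP_z'(z_j)}.$$
Since $\Psi_m'(x_{m+1})=0$, it follows from (3.8) that
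$$\gamma_mP_N'(z_j(N))=-Q_N'(z_j(N))+\frac{R_{\nu(i)}'(z_j)-\kappa_j\Psi''(z_j)}N+o_P(1/N). \tag{3.9}$$
Here the limits $z,\gamma,S_\infty$ may be replaced by their values at time $N$. Thus, at a visit to node 2, $\gamma_m$ lies within $o_P(1/N)$ of one of finitely many $\mathcal G_N$-measurable numbers $f$, which are bounded on $\Omega_0$.

We propagate this property backwards in time. A normal variable $Y$ with mean $\mu$ and standard deviation $s$ satisfies $\mathbb P(|Y|<\epsilon(|\mu|+s))\le C\epsilon$. By (2.2), $B_{m+1}$ is conditionally normal with mean $B_m+o(1/N)$ and standard deviation of exact order $1/N$. Hence
$$|B_m|+1/N=O_P(|B_{m+1}|),\qquad |B_{m+1}|\le|B_m|+O_P(1/N).$$
Using the first relation also at time $N-1$, we see that all ratios $B_m/B_{m'}$ in the window are $O_P(1)$.

For each of the numbers $f$, put $Z_m=A_m-fB_m$ and $v_m^f=\alpha_m-fq_m/H_{m+1}$. Given $\mathcal G_m$, the variable $Z_{m+1}$ is normal with standard deviation $|v^f_m|$ and mean $Z_m+o(|v_m^f|)+o(|B_m|/N)$. Therefore
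$$|Z_m|+|v_m^f|\le O_P(1)|Z_{m+1}|+o(|B_m|/N).$$
If node 2 is visited at time $m'$, then $Z_{m'}=o_P(|B_{m'}|/N)$ for one of the numbers $f$. Backward induction gives $\gamma_m-f=o_P(1/N)$ and $v_m=o_P(1/N)$ for $N\le m<m'$. By (3.6), such a visit follows any given $N+i$ with probability close to one if $L$ is large. We conclude that for every fixed $i$,
$$\gamma_{N+i}-\gamma_N=o_P(1/N),\qquad v_{N+i}=o_P(1/N). \tag{3.10}$$

Finally, compare (3.9) at two visits $m<m'$ to the same inner node $j$. If $\nu$ counts the visits at times $m,\dots,m'-1$, then $R'_\nu(z_j)=o_P(1)$. There are only finitely many possible vectors $\nu$, and $R_\nu$ does not depend on $M$. Hence
$$R'_\nu(z_j)=0\quad\text{with probability tending to one.} \tag{3.11}$$

**Step 4: the contradiction.** Suppose first that $\Psi'(z_1)\neq0$ and $\Psi'(z_n)\neq0$. Then both endpoints are observed with positive frequency. At $x=\pm1$ the product $P_N(x)Q_N(x)$ has the sign of $x$. At an endpoint with $\gamma x\le0$, the terms $\alpha_N$ and $-\gamma q_N/H_{N+1}$ therefore cannot cancel. Lemma 3.1(a) gives $|v_N|\ge|\alpha_N|-o(1/N)\ge c/N$ at these visits, which contradicts (3.10).

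Otherwise we may assume by symmetry that $\Psi'(z_1)=0$. Then $z_1,\dots,z_{n-1}$ are all the zeros of $\Psi'$, and $\Psi'(z_n)\ne0$. To the left of $z_1$ the polynomial $\Psi$ is monotone and reaches the value $-\Psi(z_1)$ at some point $z_0$. So $\Psi$ equioscillates at $n+1$ points of $[z_0,z_n]$ and is a multiple of the Chebyshev polynomial of this interval. The nodes are thus affine images of the points $-\cos(j\pi/n)$, and $w$ consists of the weights found by Dette, Melas and Shpilev (2012, Theorems 3.1 and 3.2):
$$w_j=\frac{1-\cos(j\pi/n)}n\quad(j<n),\qquad w_n=\frac1n. \tag{3.12}$$

*The case $n\ge4$.* For an inner node $j$, let $V_j$ be the real span of the integer vectors $\nu$ with $R'_\nu(z_j)=0$. Apply (3.11) to the first and the last visit to $j$ in the window. By (3.6), the corresponding vector $\nu/L$ tends to $w$ as first $M\to\infty$ and then $L\to\infty$. Hence $w\in V_j$ almost surely.

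The intersection of the spaces $V_j$ is a rational subspace containing $w$, so it contains a rational vector $\nu$ with positive entries. The polynomial $R_\nu'$ has $n-2$ zeros and degree at most $n-3$, so $R_\nu$ is constant. By (3.7), $w_j/w_{j+2}=\nu_j/\nu_{j+2}$ is rational for all $j\le n-2$. With $\rho=\cos(\pi/n)$, however, (3.12) gives
$$\frac{w_{n-2}}{w_n}=2\rho^2,\qquad\frac{w_{n-3}}{w_{n-1}}=(2\rho-1)^2 .$$
Thus $2\rho$ is rational. This is impossible, because $2\rho$ is an algebraic integer in $(1,2)$.

*The case $n=3$.* Here $w=(1/6,1/2,1/3)$ and $R_\nu$ is linear. By (3.7) and (3.11), the counts between successive visits to node 2 satisfy $\nu_3=2\nu_1$. By (3.6), a long window contains with high probability such a gap with $\nu_3>0$, and hence with $\nu_3\ge2$. Let $m$ be the visit to node 2 which opens this gap, and let $m'$ be the second visit to node 3 in it. Put
$$J_t=N\{|\Psi_t(1)|-|\Psi_t(z_2(N))|\}.$$
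The rule (2.1) gives $J_{m'}\ge0$. It also gives $J_m\le o_P(1)$, because $\Psi_m'(x_{m+1})=0$ and $x_{m+1}-z_2(N)=O_P(1/N)$. On the other hand, (3.7), (3.8) and (3.10) yield
$$J_{m'}-J_m=-h(1/w_3-1/w_2)+o_P(1)=-h+o_P(1).$$
This contradiction shows that $\mathbb P(\Omega_0)=0$. $\square$

## 4. Sequential designs for $n=2$ and for finite design spaces

The proof of Theorem 3.1 needs a node at which the design point can move freely. Without such a node the procedure can be trapped. The mechanism, a false parameter which predicts the correct responses on its own optimal design, is the one called a decoy by Slivkins, Xu and Zuo (2025).

**Theorem 4.1.** (a) *Let $n=2$, $\mathcal X=[-1,1]$ and $0<|b|<2$. With positive probability, all but finitely many observations are taken at $\pm1$, and*
$$\limsup_{N\to\infty}\operatorname{eff}(\xi_N)\le\frac{64b^2}{(2+|b|)^4}<1 .$$

(b) *Let $n\ge2$ and let $\mathcal X$ be finite. For all $\vartheta$ outside four lines through the origin, $\limsup\operatorname{eff}(\xi_N)<1$ with positive probability. Here the efficiency refers to the best design on $\mathcal X$.*

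*Proof.* For a set $z$ of $n$ points put $L_z(\vartheta)=h(z)(\beta+a\sum z_j)$. The polynomial
$$\psi_{z,\vartheta}=aP_z+\Big(\beta+a\sum z_j\Big)Q_z$$
has highest coefficients $\vartheta$ and takes the values $s_jL_z(\vartheta)$ on $z$.

Suppose that we can find $z$, a vector $\vartheta'$ with $L_z(\vartheta')=L_z(\vartheta)$, numbers $\delta>0$ and $N_1$, and a finite set $\mathcal F$ containing the initial points, with the following property:

$(*)$ If $|\hat\vartheta_i-\vartheta'|\le\delta$ for $N_0\le i\le N$, then $x_{N+1}\in\mathcal F$. If in addition $N\ge N_1$, then $x_{N+1}\in z$.

Let $\mathcal E$ be the event that $|\hat\vartheta_i-\vartheta'|\le\delta$ for all $i\ge N_0$. The polynomial $\eta'=\eta+(a'-a)P_z$ has highest coefficients $\vartheta'$ and agrees with $\eta$ on $z$.

We first take $\eta'$ as the true model and attach an independent sequence of errors to each point of $\mathcal F$. For every $\delta'>0$, with positive probability all running means of these sequences are at most $\delta'$ in modulus. By the Cauchy–Binet formula, a weighted least squares fit is a convex combination of interpolants at $n+1$ points. Hence $|\hat\vartheta_i-\vartheta'|\le C\delta'$ as long as the design stays in $\mathcal F$. Induction and $(*)$ give $\mathbb P_{\eta'}(\mathcal E)>0$.

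On $\mathcal E$, the likelihood ratio of $\eta$ to $\eta'$ is positive and does not change after time $N_1$. Thus $\mathbb P_\eta(\mathcal E)>0$ as well. On this event
$$\limsup T(\xi_N,\vartheta)\le\limsup\int\psi_{z,\vartheta}^2\,d\xi_N=L_z(\vartheta)^2 .$$

For part (a), take $z=\{-1,1\}$ and $\vartheta'=(0,\beta)^T$. For small $\delta$ the polynomial $\psi_N$ is strictly monotone, so $(*)$ holds. The bound follows from $L_z(\vartheta)=\beta$ and $E(\vartheta)^2=a^2(1+|b|/2)^4/4$ [Dette, Melas and Shpilev (2013), formula (5.1)].

For part (b), the alternation theorem gives $E=\max_z|L_z|$, where $z$ runs through the $n$-point subsets of $\mathcal X$. Since $E$ is a norm, there are two linearly independent forms $L_z$ and $L_{\tilde z}$ whose moduli coincide with $E$ on open cones. Exclude the four lines $L_z=0$, $L_{\tilde z}=0$ and $L_z=\pm L_{\tilde z}$. Then one of the two forms, say $L_z$, satisfies $0<|L_z(\vartheta)|<E(\vartheta)$.

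There is an open segment of vectors $\vartheta'$ with $L_z(\vartheta')=L_z(\vartheta)$ and $|L_z(\vartheta')|=E(\vartheta')$. For these vectors, $\psi^*=\psi_{z,\vartheta'}$ is the error of best approximation. Along the segment $\psi^*$ changes by multiples of $P_z$. We can therefore choose $\vartheta'$ such that $|\psi^*|<E(\vartheta')$ on $\mathcal X\setminus z$.

Let $\psi_N^*$ be the residual of $\psi^*$ after projection onto $\Pi_{n-2}$ in $L^2(\xi_N)$. Under the hypothesis in $(*)$, Lemma 2.1(b) and (d) give $\|\psi_N-\psi_N^*\|\lesssim\delta$ and
$$\|\psi^*-\psi_N^*\|^2\lesssim\int(\psi^*)^2d\xi_N-T(\xi_N,\vartheta')\lesssim\delta+\frac{\log N}N .$$
Thus $(*)$ holds with $\mathcal F=\mathcal X$, small $\delta$ and large $N_1$. $\square$

## 5. Concluding remarks and further discussion

For polynomials of degree $n-2$ and $n$ on $[-1,1]$, the Atkinson–Fedorov procedure is almost surely asymptotically $T$-optimal for all $\vartheta\ne0$ if and only if $n\ge3$. In this case it also estimates every coefficient of the larger model consistently, even when the limiting design cannot estimate that model.

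The result requires maximization over the whole interval in (2.1). By Theorem 4.1(b), a search over a fixed grid loses the guarantee, however fine the grid is.

Several questions remain open. Our proof uses normal errors and gives no rate of convergence. For $b=0$ we do not know whether $\xi_N$ selects a single member of the family of optimal designs. If the degrees differ by more than two, several directions of the parameter space may be unidentified in the limit, and a multivariate version of Step 2 would be needed.

## Appendix: Proof of Lemmas 2.1 and 3.1

*Proof of Lemma 2.1.* Write $x=x_{N+1}$ and $k=1+K_N(x,x)$. Let $f^\perp$ denote the residual of $f$ after projection onto $\Pi_{n-2}$ at time $N$. By the standard updating formulas, the new observation changes this residual by $-f^\perp(x)K_N(\cdot,x)/k$. It increases the inner product of two residuals by $f^\perp(x)g^\perp(x)/k$.

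Let $\hat\varepsilon_N\in\Pi_{n-2}$ be the least squares fit to the errors, and put $e_{N+1}=(\varepsilon_{N+1}-\hat\varepsilon_N(x))/\sqrt k$. These are the recursive residuals of Brown, Durbin and Evans (1975). We apply the updating formulas to $P_N$, $Q_N$ and the data, whose normalized residual at $x$ is $Y=au_N+\beta_Nq_N+e_{N+1}$. This gives (2.4), the formulas for $\Delta H_N$ and $\Delta S_N$, and
$$\Delta P_N=-\frac{P_N(x)K_N(\cdot,x)}k-\frac{u_Nq_N}{H_{N+1}}Q_{N+1},\qquad \Delta\sigma_N=\frac{u_Nq_N}{H_{N+1}},$$
$$\Delta(H_NB_N)=q_NY,\qquad\Delta(S_NA_N)=\frac{H_N}{H_{N+1}}u_N(Y-q_NB_N).$$
Rearranging yields (2.2), (2.3) and $\Delta\{H_N(B_N-\beta_N)\}=q_Ne_{N+1}$.

Let $\mathcal G_N$ be generated by $A_{N_0},B_{N_0},e_{N_0+1},\dots,e_N$. Given $\mathcal G_N$, the polynomial $\hat\varepsilon_N$ is centered normal with covariance $K_N$. This follows by induction, because $e_{N+1}$ and $\hat\varepsilon_{N+1}$ are then conditionally normal and uncorrelated. Hence $e_{N+1}$ is standard normal and independent of $\mathcal G_N$. By (2.2), $B_{N+1}$ either equals $B_N$ or has a conditional density, so $B_N\neq0$ almost surely.

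For (b) and (d), let $\phi_N=((P_N+\sigma_NQ_N)(x),Q_N(x))^T$ be the vector of residuals of $t^n$ and $t^{n-1}$ at $x$. It is bounded, and
$$|\hat\vartheta_N^T\phi_N|=\|\psi_N\|\ge E(\hat\vartheta_N)\ge c|\hat\vartheta_N| .$$
So $|\phi_N|\ge c$. The Gram matrix of these two residuals increases by $\phi_N\phi_N^T/k$, where $k$ is bounded. Its trace $S_N+(1+\sigma_N^2)H_N$ is therefore at least $cN$.

The norms of monic orthogonal polynomials on $[-1,1]$ do not increase with the degree, and their coefficients are bounded. Hence those of degree at most $n-1$ have squared norms of order $N$, which proves (b). Summing $\Delta\{NT(\xi_N,\vartheta')\}=(\vartheta'^T\phi_N)^2/k$ proves (d).

Finally, the bound for $B_N-\beta_N$ in (c) follows from (2.5) and the Borel–Cantelli lemma. The bound for $A_N$ then follows from (2.3) and the Cauchy–Schwarz inequality. $\square$

*Proof of Lemma 3.1.* Let $\ell_j$ be the Lagrange polynomials of $z(N)$. The Gauss formula is exact up to degree $2n-1$ [Szegő (1975)].

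(a) By Lemma 2.1(b), $N\ge\lambda_j=\int\ell_j^2d\mu_N\ge cN\|\ell_j\|^2$. So $\lambda_j\asymp N$ and the $\ell_j$ are bounded, which forces the nodes to be separated. Thus $|P_N|$ is comparable with the distance to the nearest node. The initial design gives $\lambda_j(1\mp z_j)=\int(1\mp t)\ell_j^2d\mu_N\ge c$.

(b) The bound on $\Delta z(N)$ follows from $\Delta P_N=O(|u_N|/N)$ and the separation. The quadrature formulas at times $N$ and $N+1$, applied to $\ell_j$, give
$$\lambda_j(N)+\ell_j(x_{N+1})=\lambda_j(N+1)+O(|u_N|),$$
and $\ell_j(x_{N+1})=1\{j(N)=j\}+O(|u_N|)$.

(c) Applying the quadrature formula to $Q_NP_N/(t-z_j)$ gives $\lambda_jQ_N(z_j)P_N'(z_j)=H_N$, that is,
$$Q_N(z_j(N))=\frac{s_jH_N}{h(z(N))\,\tau_j}. \tag{A.1}$$
So $Q_N$ is a multiple of $Q_{z(N)}+O(D_N/N)$. Comparing leading coefficients proves the first assertion. At a visit to an inner node we have $\psi_N'(x_{N+1})=0$. Hence $|\psi_N'(z_j(N))|\lesssim\|\psi_N\||u_N|$, and (3.1) follows.

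(d) The bounds on $r_N$ follow from Markov's inequality for $\psi_N'$ and $\psi_N''$. By (A.1), $|\psi_N(z_j(N))|$ is proportional to $1/\tau_j$, so $(1-r_N)\tau_{j(N)}\le\min_j\tau_j$. Since $\sum w_j\tau_j=N$ and $w_j\ge c$, this gives
$$\tau_{j(N)}-N\le-cD_N+CNr_N .$$
Put $\delta_j=\lambda_j-Nw_j(z(N))$ and $\Phi_N=\sum\delta_j^2/w_j(z(N))$. Then $\sum\delta_j=0$, and part (b) gives $\Delta\delta_j=1\{j(N)=j\}-w_j+O(|u_N|)$. Since $D_N\lesssim N$, it follows that
$$\Delta\Phi_N=2(\tau_{j(N)}-N)+O(1+D_N|u_N|),$$
which proves (3.2). In particular, $\Delta\Phi_N\le C(1+N|u_N|)$, and summation gives $\Phi_N\lesssim N^{3/2}S_N^{1/2}$. $\square$
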